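# The Exact Wavelet Decay Threshold for Uniqueness in Spherical Magnetoencephalography (MEG)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the wavelet coefficients of a current must decay across scales for MEG data to identify it. The head is spherical, the radial magnetic field is known on an open piece of a concentric sphere, and currents are expanded in a compactly supported biorthogonal tensor product wavelet basis. For nondecreasing level weights $w_j\ge1$, the data determine every current with coefficients in the weighted space $\ell_{2,w}$ if and only if $\sum_j2^{-j}(\log w_j)^{2/3}=\infty$. If the series converges, the silent currents whose coefficients lie in every $\ell_{p,w}$, $p>0$, are dense among all silent currents. For the convex joint sparsity functional with level dependent parameters, the same series decides whether every finite wavelet expansion is recovered in the limit of dense sensors and vanishing noise.

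AMS subject classification: 35R30, 42C40, 31B20, 65J22, 92C55

Key Words: Magnetoencephalography, Silent currents, Wavelets, Joint sparsity, Quasi-analyticity, Regularized determinants

## 1 Introduction

Magnetoencephalography (MEG) seeks the electric currents in the brain from the magnetic field outside the head. Many nonzero currents are *silent*, that is, they produce no signal at any sensor. For a spherical head they are described completely in [9], and they include all radial currents. Every reconstruction therefore rests on a prior assumption.

Fornasier and Pitolli [10] observed that Tikhonov regularization always selects a current orthogonal to the silent ones, which has no physiological justification. They proposed to assume instead that the three components of the current are jointly sparse in a wavelet basis, and they gave a convergent algorithm for minimizing the functional of [11]. Wavelet priors for MEG have been pursued further in [15, 17]. This approach raises a question which the convergence of an algorithm cannot settle: does a wavelet prior actually exclude the silent currents?

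The goal of this paper is to answer this question, in the spherical model, for priors given by nondecreasing weights $w_j$ on the wavelet levels. The prior excludes all nonzero silent currents if and only if

$$\sum_{j\ge0}2^{-j}(\log w_j)^{2/3}=\infty. \tag{1.1}$$

There is no intermediate case. When (1.1) fails, every silent current can be approximated by silent currents which satisfy the prior. Thus a finite wavelet expansion is determined by its MEG data, radial part included, whereas no Besov weight $w_j=2^{\sigma j}$ gives uniqueness.

The closest earlier uniqueness theorem known to us is due to Baratchart, Gerhards, Kegeles, and Menzel [1]. They show that a magnetization which is piecewise constant on finitely many boxes is determined by its potential. That result corresponds to finite Haar expansions, for a different forward operator. The theory of total variation regularization in [2, 3] concerns sources carried by sets of measure zero. Condition (1.1) is of quasi-analytic type. Its classical relatives are Beurling's theorem on functions with fast polynomial approximation [4] and Sibilev's sharp uniqueness theorem for planar series $\sum A_n/(z-z_n)$ [20]. We do not know of an earlier necessary and sufficient decay condition for MEG.

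Both halves of the proof use the harmonic exponentials $e^{\zeta\cdot y}$, $\zeta\cdot\zeta=0$, as in Calderón's work [5]. Up to a fixed factor, the transform of a wavelet expansion of level $j$ is periodic. If the expansion is almost silent, its data are therefore small on many translates of the cone $\zeta\cdot\zeta=0$. Roughly speaking, an accuracy $e^{-R^3}$ then costs $R^2$ grid steps of support, that is, a length $2^{-j}R^2$. The series in (1.1) adds up these costs, and the head has finite size.

The paper is organized as follows. Section 2 recalls the model, and Section 3 states the main theorem. In Section 4 we prove uniqueness under (1.1). In Section 5 we construct silent currents when (1.1) fails, starting from the determinant of the Laplacian on a torus. Section 6 applies the result to the joint sparsity functional.

## 2 The MEG Model

Let $V_0$ be the open ball of radius $r_0$ centered at the origin. A *current* is a field $\mathbf J\in L_2(V_0;\mathbb R^3)$, extended by zero. The sensors lie in a nonempty relatively open subset $\Gamma$ of a concentric sphere outside the head. In a spherically symmetric conductor the measured radial field is [10, (2.5)]

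$$B_r(x,\mathbf J)=\frac{\mu_0}{4\pi}\int_{V_0}\frac{\mathbf J(y)\times(x-y)}{|x-y|^3}\cdot\frac{x}{|x|}\,dy .$$

We call $\mathbf J$ *silent* if $B_r(\cdot,\mathbf J)=0$ on $\Gamma$.

The products $\cdot$ and $\times$ are extended bilinearly to complex vectors. Put $Q(\zeta)=\zeta\cdot\zeta$ and $\mathcal C=\{\zeta\in\mathbb C^3:Q(\zeta)=0\}$. Thus $a+ib\in\mathcal C$ if and only if $a\cdot b=0$ and $|a|=|b|$. For compactly supported functions and fields we define

$$\hat f(\zeta)=\int f(y)e^{\zeta\cdot y}dy,\qquad \mathcal D\mathbf J(\zeta)=\int\mathbf J(y)\cdot(y\times\zeta)\,e^{\zeta\cdot y}dy .$$

We write $f\simeq g$ if $\int(f-g)h=0$ for all harmonic polynomials $h$. For fields this is understood componentwise. The relation is preserved by translations and dilations. The next lemma is classical.

**Lemma 2.1.** *(a) $f\simeq g$ if and only if $\hat f=\hat g$ on $\mathcal C$.*

*(b) A current $\mathbf J$ is silent if and only if $\int\mathbf J\cdot(y\times\nabla h)\,dy=0$ for all harmonic polynomials $h$. In this case $\mathcal D\mathbf J=0$ on $\mathcal C$, and every current $\mathbf J'\simeq\mathbf J$ is silent.*

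*Proof.* The polynomials $(\zeta\cdot y)^m$, $\zeta\in\mathcal C$, span the homogeneous harmonic polynomials of degree $m$. This gives (a). Next,

$$|x|B_r(x,\mathbf J)=-\frac{\mu_0}{4\pi}\int\mathbf J(y)\cdot\Big(y\times\nabla_y\frac1{|x-y|}\Big)dy .$$

By analyticity, this vanishes on $\Gamma$ only if it vanishes on the whole sphere. Expanding $|x-y|^{-1}$ in spherical harmonics gives the equivalence in (b). The last two claims follow by summing over $h=(\zeta\cdot y)^m/m!$ and by noting that the components of $y\times\nabla h$ are harmonic. □

## 3 The MEG Inverse Problem in Wavelet Coordinates

**Notation.** We fix a pair of real, compactly supported, biorthogonal scaling functions $\varphi,\tilde\varphi\in L_2(\mathbb R)$ which generate compactly supported wavelet Riesz bases [6, 7]. The Haar, Daubechies, and biorthogonal spline bases are examples. After an integer shift,

$$\varphi(t)=2\sum_{k=0}^Sh_k\varphi(2t-k),\qquad h_0\ne0,\qquad \operatorname{supp}\varphi\subset[0,S],\qquad\int\varphi=1 .$$

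Let $\mathcal S_j$ be the closed span of the functions $\varphi_{j,k}(y)=2^{3j/2}\prod_{\ell=1}^3\varphi(2^jy_\ell-k_\ell)$, $k\in\mathbb Z^3$. Let $(\psi_\lambda)_{\lambda\in\Lambda}$ and $(\tilde\psi_\lambda)_{\lambda\in\Lambda}$ be the associated dual bases of $L_2(\mathbb R^3)$. The levels $|\lambda|\ge0$ are numbered so that the $\psi_\lambda$ with $|\lambda|\le j$ span $\mathcal S_j$. The coefficients of a current are $\mathbf c_\lambda=\langle\mathbf J,\tilde\psi_\lambda\rangle\in\mathbb R^3$, and

$$P_j\mathbf J=\sum_{|\lambda|\le j}\mathbf c_\lambda\psi_\lambda=\sum_k\langle\mathbf J,\tilde\varphi_{j,k}\rangle\varphi_{j,k}.$$

A *finite expansion* is a current with finitely many nonzero coefficients. Given $1\le w_0\le w_1\le\dots$, we write $\mathbf c\in\ell_{p,w}$ if $\sum_\lambda(w_{|\lambda|}|\mathbf c_\lambda|)^p<\infty$, and we put $\tau_j=\log w_j$. The norm of $L_2$ is denoted by $\|\cdot\|$. The letters $c,C$ denote positive constants which may change from line to line. Averages over $\mathbb T^3=\mathbb R^3/2\pi\mathbb Z^3$ are normalized.

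**Theorem 3.1.** *In the spherical model, let the wavelet basis and the weights be as above.*

*(i) If (1.1) holds, the only silent current with coefficients in $\ell_{2,w}$ is zero.*

*(ii) If (1.1) fails, the silent currents with compact support in $V_0$ and coefficients in $\bigcap_{p>0}\ell_{p,w}$ are $L_2$-dense in the space of all silent currents.*

Since $\ell_{p,w}\subset\ell_{2,w}$ for $p\le2$, the criterion is the same for all $0<p\le2$. It does not depend on the smoothness or the vanishing moments of the wavelets. For example, if $w_j=\exp(2^{3j/2}j^{-\beta})$ for large $j$, then uniqueness holds exactly when $\beta\le3/2$.

**Corollary 3.2.** *A finite expansion is determined among all finite expansions by its data on $\Gamma$. Moreover, almost every choice of $6s$ sensors in $\Gamma$ distinguishes any two currents having at most $s$ nonzero coefficients $\mathbf c_\lambda$ each, whatever their levels.*

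*Proof.* Finite expansions belong to $\ell_{2,w}$ for every $w$, which gives the first claim. Fix $2s$ indices. The currents with coefficients supported on them form a space of dimension $D\le6s$, and the data of a basis of this space are linearly independent real analytic functions on the sphere. Their determinant at $D$ points is a nonzero real analytic function, so it vanishes on a null set. There are countably many choices of indices. □

**Remark.** Theorem 3.1 concerns decay across levels. We do not determine which rates of best $s$-term approximation imply uniqueness, and we make no claim about stability. The currents are not assumed to be divergence free.

## 4 Uniqueness Above the Threshold

We first describe the data of a current of level $j$. Let $\Phi(t)=\int\varphi(x)e^{tx}dx$ and $m_0(x)=\sum_kh_kx^k$, so that $\Phi(2t)=m_0(e^t)\Phi(t)$. Throughout this section $R$ is a power of two. Locally uniformly in $\operatorname{Re}t<0$,

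$$h_0^{-m}\Phi(2^mt)=\Phi(t)\prod_{l=0}^{m-1}\frac{m_0(e^{2^lt})}{h_0}\longrightarrow F(t)\qquad(m\to\infty).$$

The limit is holomorphic, is not identically zero, and satisfies $F(2t)=h_0F(t)$. Since $\Phi(2^mt)\to0$, we have $|h_0|<1$, and so $F$ is not constant. Hence $\kappa=F'/F$ satisfies

$$\kappa\not\equiv0,\qquad\kappa(2t)=\kappa(t)/2. \tag{4.1}$$

Away from the zeros of $F$, the functions $\kappa_R(t)=R\Phi'(Rt)/\Phi(Rt)$ converge locally uniformly to $\kappa$. We apply $\kappa_R$ and $\kappa$ to vectors componentwise, and put

$$g_R(s)=(s,\ \kappa_R(s)\times s),\qquad g(s)=(s,\ \kappa(s)\times s),\qquad\boldsymbol\Phi(z)=\prod_{\ell=1}^3\Phi(z_\ell).$$

Let $n=2^j$ and $P_j\mathbf J=\sum_kp_k\varphi_{j,k}$. We have $\hat\varphi_{j,k}(nz)=n^{-3/2}e^{k\cdot z}\boldsymbol\Phi(z)$. Differentiating this identity gives, wherever $\boldsymbol\Phi(z)\ne0$,

$$\mathcal D(P_j\mathbf J)(nz)=n^{-3/2}\boldsymbol\Phi(z)\;g_R(z/R)\cdot U(z),\qquad U(z)=\sum_k(R\,p_k\times k,\ p_k)\,e^{k\cdot z}. \tag{4.2}$$

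The function $U$ takes values in $\mathbb C^6$ and is $2\pi i\mathbb Z^3$-periodic. The data give only one linear form in $U$ at each point of the cone. The following lemma provides six independent forms. Let $\xi_0=-(1,1,1)/\sqrt3$.

**Lemma 4.1.** *There are points $s^1,\dots,s^6\in\mathcal C$ with real part $\xi_0$, none of whose coordinates is a zero of $F$, such that $g(s^1),\dots,g(s^6)$ is a basis of $\mathbb C^6$.*

*Proof.* The points of $\mathcal C$ with real part $\xi_0$ form the circle

$$s(\theta)=\xi_0+i\Big(\frac{(1,-1,0)}{\sqrt2}\cos\theta+\frac{(1,1,-2)}{\sqrt6}\sin\theta\Big),\qquad\theta\in\mathbb R .$$

Only finitely many of them have a coordinate at which $F$ vanishes. If the lemma fails, there is a nonzero $(A,P)\in\mathbb C^3\times\mathbb C^3$ such that, at all the other points,

$$s\cdot A+\sum_{\ell=1}^3\kappa(s_\ell)\,(s\times P)_\ell=0. \tag{4.3}$$

The circle spans $\mathbb C^3$, so $P\neq0$. After a cyclic permutation we may assume $(P_1,P_2)\ne0$.

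Continue (4.3) meromorphically along the paths $\theta=it$ and $\theta=\pi-it$, where $0\le t<t_0$ and $\sinh t_0=1/\sqrt2$. On these paths $\operatorname{Re}s_1=\operatorname{Re}s_2<0$ and $s_3=(\sqrt2\sinh t-1)/\sqrt3<0$. Their end points are

$$s^\pm=\tfrac{\sqrt3}2(-1\pm i,\ -1\mp i,\ 0).$$

These are linearly independent, so $(s\times P)_3=s_1P_2-s_2P_1$ is nonzero at one of them. Near that point $s_3$ is a local coordinate, and $s_1,s_2$ remain in the open left half-plane. Solving (4.3) for $\kappa(s_3)$ shows that $\kappa$ extends meromorphically to a neighborhood of $0$. By (4.1), its Laurent series is $\kappa(t)=\kappa_0/t$ with $\kappa_0\ne0$. Then exactly one term of (4.3) is unbounded near the end point, which is impossible. □

Fix $\epsilon>0$ so small that the closed balls $B_\nu\subset\mathbb C^3$ of radius $\epsilon$ about $s^\nu$ have the following property. For all large $R$, all choices $\sigma^\nu\in B_\nu$, and all $u\in\mathbb C^6$,

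$$\max_\nu|g_R(\sigma^\nu)\cdot u|\ge c|u|,\qquad|g_R(\sigma^\nu)|\le C,\qquad|\boldsymbol\Phi(R\sigma^\nu)|\ge R^{-C}. \tag{4.4}$$

Next choose a cap $\Sigma$ of the unit sphere about $\xi_0$, and $0<\epsilon'<1/2$. We take them so small that, for $a=r\xi$ with $\xi\in\Sigma$ and $r\in I_R=[R,(1+\epsilon')R]$, we have $|a/R-\xi_0|\le\epsilon/4$ and each arc

$$\gamma_\nu(a)=\{b:\ a+ib\in\mathcal C,\ |b/R-\operatorname{Im}s^\nu|\le\epsilon/2\}$$

has length at least $cR$. Modulo the periods, these six arcs pass close to most points. The proof follows Kendall's mean square method for lattice points [13].

**Lemma 4.2.** *Let $\delta=KR^{-1/2}\le1$, and let $(\xi,r,b)$ be uniformly distributed in $\Sigma\times I_R\times\mathbb T^3$. With probability at least $1-C/K^2$, the set $b+2\pi\mathbb Z^3$ comes within distance $\delta$ of each arc $\gamma_\nu(r\xi)$.*

*Proof.* Let $\chi$ be a smooth probability density supported in the unit ball. Convolve $\delta^{-3}\chi(\cdot/\delta)$ with normalized arc length on $\gamma_\nu(r\xi)$, and periodize to obtain a function $f$ on $\mathbb T^3$ with mean one. Van der Corput's lemma [21, Chapter VIII] gives $|\int_Ie^{iA\cos\theta}d\theta|\le CA^{-1/2}$ for $A>0$ and intervals $I$ of length at most $2\pi$. By Parseval's identity,

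$$\int_{\mathbb T^3}|f-1|^2\le C\sum_{m\ne0}\frac{|\hat\chi(-i\delta m)|^2}{R\,|m\times\xi|}.$$

The average of $|m\times\xi|^{-1}$ over $\Sigma$ is at most $C/|m|$. Hence the expectation of $|f(b)-1|^2$ is at most $C/(R\delta^2)=C/K^2$. If $b+2\pi\mathbb Z^3$ stays farther than $\delta$ from the arc, then $f(b)=0$. □

The six forms will be evaluated at nearby, but different, points. To compare them we use an elementary version of the fact that a holomorphic curve of small area is almost constant.

**Lemma 4.3.** *Let $u\not\equiv0$ be a $\mathbb C^6$-valued function, holomorphic near the closed unit disc. Let $\mu$ be the mass of $\frac1{2\pi}\Delta\log|u|$ in the open disc. Let $H$ be the least harmonic majorant of $\log|u|$ there, $H^*$ a conjugate function, and $v=e^{-H-iH^*}u$. Then $|v(0)|^2\ge1-2\mu$, and $|v(t)-v(0)|\le\sqrt\mu$ for $|t|\le1/2$.*

*Proof.* By the Riesz decomposition, $\log|v|$ is the integral of $\log|(t-p)/(1-\bar pt)|$ against a positive measure of mass $\mu$ in $p$. This kernel is negative, and its area mean in $t$ is $(|p|^2-1)/2$. Therefore $|v|\le1$, and the area mean of $|v|^2\ge1+2\log|v|$ is at least $1-\mu$. Writing $v=\sum v_mt^m$, we obtain

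$$\sum_m|v_m|^2\le1,\qquad\sum_m\frac{|v_m|^2}{m+1}\ge1-\mu .$$

It follows that $|v_0|^2\ge1-2\mu$ and $\sum_{m\ge1}|v_m|^2\le2\mu$. The Cauchy–Schwarz inequality finishes the proof. □

For a nonzero finite sum $U(z)=\sum u_ke^{k\cdot z}$ with $u_k\in\mathbb C^6$, define its Ronkin function (compare [18])

$$N(a)=\int_{\mathbb T^3}\log|U(a+ib)|\,db .$$

It is finite, and it is convex because $\log|U|$ is plurisubharmonic. The next proposition says that $g_R\cdot U$ cannot be small on the cone unless $N$ bends by an amount of order $R^3$.

**Proposition 4.4.** *There are $c_0,C_0>0$, depending only on $\varphi$, with the following property for all large $R$. Let $\beta\ge1$, and let $\Sigma'\subset\Sigma$ have at least half the area of $\Sigma$. Assume that for every $\xi\in\Sigma'$*

$$N(4R\xi)-2N(2R\xi)+N(0)\le c_0R^3, \tag{4.5}$$

$$\log|U(r'\xi+ib)|\le N(r\xi)+\beta\qquad(r\in I_R,\ |r'-r|\le1,\ b\in\mathbb T^3). \tag{4.6}$$

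*Then there are $\xi\in\Sigma'$, $r\in I_R$, and $z\in\mathcal C\cap\bigcup_\nu RB_\nu$ such that $\operatorname{Re}z=r'\xi$ with $|r'-r|\le1$, and*

$$\log|g_R(z/R)\cdot U(z)|\ge N(r\xi)-C_0\beta .$$

*Proof.* Choose $(\xi,r,b)$ uniformly in $\Sigma'\times I_R\times\mathbb T^3$, and put $a=r\xi$. By Lemma 4.2 we can fix $K$ so that, with $\delta=KR^{-1/2}$, all six arcs are approached with probability at least $3/4$. We assume $R$ so large that $4\delta\le1$. Let

$$u(t)=U(a+ib+2\delta t\,\xi),$$

and let $\mu$, $H$, $v$ be as in Lemma 4.3. The variable $N(a)+\beta-\log|u(0)|$ is nonnegative and has mean $\beta$. So, with probability at least $3/4$,

$$\log|u(0)|\ge N(a)-3\beta. \tag{4.7}$$

We next estimate $\mu$. By Jensen's formula, $\mu\log2$ is at most the mean of $\log|u|$ on $|t|=2$ minus $\log|u(0)|$. Averaging in $b$ and using convexity, we find

$$2\log2\int_{\mathbb T^3}\mu\,db\le N((r+4\delta)\xi)-2N(r\xi)+N((r-4\delta)\xi).$$

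The second derivative of $r\mapsto N(r\xi)$ is a positive measure. The left side of (4.5) is the integral of $\min(r,4R-r)$ over $[0,4R]$ against it, so its mass on $[R/2,2R]$ is at most $2c_0R^2$. Averaging over $r\in I_R$, we see that the expectation of $\mu$ is at most $C\delta^2c_0R=CK^2c_0$. Given a small $\mu_*>0$, we can therefore choose $c_0$ so that $\mu\le\mu_*$ with probability at least $3/4$. Fix $(\xi,r,b)$ for which all three events occur.

For each $\nu$, let $b'\in b+2\pi\mathbb Z^3$ lie within $\delta$ of $\gamma_\nu(a)$, and write $b'=(b'\cdot\xi)\xi+b_\perp$. Put

$$z^\nu=|b_\perp|\,\xi+ib_\perp=a+ib'+2\delta t_\nu\,\xi,\qquad2\delta t_\nu=|b_\perp|-r-i\,b'\cdot\xi .$$

Then $z^\nu\in\mathcal C$. The number $2\delta|t_\nu|$ is the distance from $b'$ to the circle containing $\gamma_\nu(a)$, so $|t_\nu|\le1/2$. For large $R$ we also have $z^\nu\in RB_\nu$. By periodicity, $U(z^\nu)=u(t_\nu)$.

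If $\mu_*$ is small enough, (4.4) and Lemma 4.3 give an index $\nu$ with $|g_R(z^\nu/R)\cdot v(t_\nu)|\ge c/2$. By (4.6), the harmonic function $N(a)+\beta-H$ is nonnegative. By (4.7), its value at $0$ is at most $4\beta$. Harnack's inequality then yields $H(t_\nu)\ge N(a)-11\beta$. Since $u=e^{H+iH^*}v$, the point $z=z^\nu$ has the required properties. □

*Proof of Theorem 3.1 (i).* Suppose that $\mathbf J$ is silent, $\|\mathbf J\|=1$, and its coefficients belong to $\ell_{2,w}$. Then $\|\mathbf J-P_j\mathbf J\|\le Ce^{-\tau_j}$. Define

$$M(a)=\log\|e^{a\cdot y}\mathbf J\|,\qquad E(a)=M(2a)-2M(a).$$

The function $M$ is convex and $r_0$-Lipschitz, and $M(0)=0$. Hence $E(t\xi)$ is nonnegative and nondecreasing in $t\ge0$. Telescoping gives, for every unit vector $\xi$,

$$\sum_{m\ge0}2^{-m}E(2^m\xi)=2\lim_{m\to\infty}2^{-m}M(2^m\xi)-2M(\xi)\le4r_0. \tag{4.8}$$

By (1.1), $\tau_j\to\infty$. For large $j$, let $R_j$ be the largest power of two not exceeding $\min(\tau_j^{1/3},2^{j/2})$. This sequence is nondecreasing, and $R_j^22^{-j}\ge\frac14\min(2^{-j}\tau_j^{2/3},1)$. The indices with $R_j<2^{2j/5}$ contribute a finite amount to $\sum R_j^22^{-j}$. Thus

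$$\sum_{j\in\mathcal I}R_j^22^{-j}=\infty,\qquad\mathcal I=\{j:R_j\ge2^{2j/5}\}. \tag{4.9}$$

Fix a large $j\in\mathcal I$, and write $n=2^j$ and $R=R_j$. Then $R^3\le\tau_j$ and $R^2\le n\le R^{5/2}$. In particular, terms $Cn$ are small compared with $R^3$. Let $U$ be as in (4.2), and let $|a|\le4R$.

We have $p_k=\langle\mathbf J,\tilde\varphi_{j,k}\rangle$, which vanishes unless $|k|\le Cn$. On the supports of $\varphi_{j,k}$ and $\tilde\varphi_{j,k}$ we have $|ny-k|\le C$. It follows that $|p_k|e^{k\cdot a}\le Ce^{C|a|+M(na)}$, and so

$$\log|U(a+ib)|\le M(na)+Cn,\qquad\log\|e^{na\cdot y}P_j\mathbf J\|\le M(na)+Cn. \tag{4.10}$$

Mahler's inequality [16] states that every coefficient of a polynomial of degree at most $d$ in each of three variables is bounded by $2^{3d}$ times the geometric mean of its modulus on the unit torus. Applying it to the components of $U(a+i\,\cdot)$, we obtain

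$$\log\|e^{na\cdot y}P_j\mathbf J\|\le\log\max_k|p_k|e^{k\cdot a}+Cn\le N(a)+Cn. \tag{4.11}$$

Let $c_1=\min(c_0/2,1/4)$. We claim that, for large $j\in\mathcal I$, the set

$$\Sigma'=\{\xi\in\Sigma:E(2nR\xi)\le c_1R^3\}$$

has less than half the area of $\Sigma$. Suppose not, and let $a=r\xi$ with $\xi\in\Sigma'$ and $0\le r\le2R$. By the Cauchy–Schwarz inequality and (4.10),

$$\begin{aligned}\|e^{na\cdot y}(\mathbf J-P_j\mathbf J)\|^2&\le\|\mathbf J-P_j\mathbf J\|\;\|e^{2na\cdot y}(\mathbf J-P_j\mathbf J)\|\\&\le e^{-R^3+2M(na)+E(na)+Cn}\le e^{2M(na)-R^3/2}.\end{aligned} \tag{4.12}$$

Hence $\|e^{na\cdot y}P_j\mathbf J\|\ge\frac12e^{M(na)}$, and (4.11) gives $N(a)\ge M(na)-Cn$. Together with (4.10), this implies

$$N(4R\xi)-2N(2R\xi)+N(0)\le E(2nR\xi)+Cn\le c_0R^3 .$$

Since $M$ is Lipschitz, it also implies (4.6) with $\beta=Cn$. Proposition 4.4 thus provides a point $z\in\mathcal C$ with

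$$\log|g_R(z/R)\cdot U(z)|\ge M(n\operatorname{Re}z)-Cn .$$

On the other hand, $\mathcal D\mathbf J(nz)=0$, and (4.12) applies to $a=\operatorname{Re}z$. By (4.2) and (4.4),

$$n^{-3/2}R^{-C}|g_R(z/R)\cdot U(z)|\le|\mathcal D(\mathbf J-P_j\mathbf J)(nz)|\le CnR\,e^{M(n\operatorname{Re}z)-R^3/4}.$$

These two estimates give $R^3\le Cn$, which is false for large $j$. The claim is proved.

Consequently $\int_\Sigma E(2^{j+1}R_j\xi)\,d\xi\ge cR_j^3$ for all large $j\in\mathcal I$. The numbers $2^{j+1}R_j$ are distinct powers of two. Dividing by them, summing, and using (4.8), we find $\sum_{j\in\mathcal I}R_j^22^{-j}<\infty$. This contradicts (4.9). □

## 5 Silent Currents Below the Threshold

We need a periodic entire function which vanishes on $\mathcal C$ and has cubic exponential growth. The regularized determinant, in the sense of Ray and Singer [19], of the Laplacian on a torus with twisted periodicity conditions is such a function. The use of determinants to describe these zero sets is familiar from Floquet theory [14]. We prove the properties we need directly, writing $z=a+ib$.

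**Lemma 5.1.** *There is an entire $2\pi i\mathbb Z^3$-periodic function $\Theta$, real on $\mathbb R^3$, such that:*

*(a) $\Theta$ is divisible by $Q(z)Q(z+2\pi ik)$ for each $k\in\mathbb Z^3\setminus\{0\}$, and $(\Theta/Q)(0)\ne0$;*

*(b) $|\Theta(z)|\le\exp(C(1+|a|^3))$;*

*(c) $\Theta(2z)=\Theta(z)\,\Xi(z)$, where $\Xi(z)=\prod_{e\in\{0,1\}^3\setminus\{0\}}\Theta(z+\pi ie)$.*

*Proof.* For $\operatorname{Re}x>0$, let $\mathcal E(x)=\exp(-\int_1^\infty e^{-xt}dt/t)$. With Euler's constant $\gamma$,

$$\mathcal E(x)=x\exp\Big(\gamma-\int_0^x\frac{1-e^{-t}}t\,dt\Big).$$

So $\mathcal E$ is entire, and its only zero is a simple one at $0$. Also $|\log\mathcal E(x)|\le e^{-\operatorname{Re}x}$ for $\operatorname{Re}x\ge1$. For $T>0$, put $\alpha_m(T)=\int_0^T(4\pi t)^{-3/2}e^{-|m|^2/4t}\,dt/t$ and

$$\Theta_T(z)=\exp\Big(\tfrac23(4\pi T)^{-3/2}-\sum_{m\ne0}\alpha_m(T)e^{m\cdot z}\Big)\prod_{k\in\mathbb Z^3}\mathcal E\big(-TQ(z+2\pi ik)\big).$$

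Since $-\operatorname{Re}Q(z+2\pi ik)=|b+2\pi k|^2-|a|^2$, the product converges locally uniformly, as does the sum. The function $\Theta_T$ is entire, periodic, and real on $\mathbb R^3$, and it satisfies (a).

For $z=ib$, the logarithm of the product is $-\int_T^\infty\sum_ke^{-t|b+2\pi k|^2}dt/t$, which is integrable on $\mathbb T^3$. Poisson's formula reads

$$\sum_ke^{-t|b+2\pi k|^2}=(4\pi t)^{-3/2}\sum_me^{-|m|^2/4t}e^{im\cdot b}.$$

Hence $\log\Theta_T(ib)$ has mean zero, and its Fourier coefficient at $m\ne0$ is

$$-\int_0^\infty(4\pi t)^{-3/2}e^{-|m|^2/4t}\,\frac{dt}t=-\frac1{2\pi|m|^3}.$$

Thus $\Theta=\Theta_T$ does not depend on $T$. Summing $\log\Theta(ib+\pi ie)$ over all $e\in\{0,1\}^3$ retains the frequencies $2m$ and multiplies their coefficients by $8$. Since $8/|2m|^3=1/|m|^3$, we obtain (c) for $z=ib$, and hence for all $z$.

For (b), take $T=A^{-2}$ with $A=1+|a|$. Then $\alpha_m(T)\le Ce^{-|m|^2A^2/8}$, so the sum over $m$ is bounded and the exponential factor is at most $e^{CA^3}$. There are at most $CA^3$ indices $k$ with $|b+2\pi k|\le2A$. For these the argument of $\mathcal E$ has modulus at most $5$. For the others its real part is at least $\frac34T|b+2\pi k|^2\ge3$, so the logarithms of these factors sum to $O(A^3)$. □

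We shall also use the standard division inequality

$$|f(z)|\le\max_{|t|=1}|(Qf)(z_1+t,z_2,z_3)| \tag{5.1}$$

for entire $f$. It holds because $Q$ is monic in $z_1$; see [12, Section 7.3]. In particular $\Theta(z)/Q(z+2\pi ik)$ satisfies (b), uniformly in $k$.

Assume from now on that (1.1) fails. Choose a nondecreasing sequence $d_j$ such that

$$D:=\sum_j2^{-j}d_j<\infty,\qquad\frac{d_j^{3/2}}{\tau_{j+l}+j}\to\infty\quad\text{for each fixed }l\ge0. \tag{5.2}$$

One may take $\sum_{l\ge0}4^{-l}(\tau_{j+l}+j+1)^{2/3}$, multiplied by a sequence which increases to infinity slowly enough. We call a sequence *negligible* if it is $O(\exp(-cd_j^{3/2}))$ for some $c>0$. Multiplication by $C^j$ and the formation of tail sums preserve this property.

Let $\mathcal K$ be the linear space of real, compactly supported $f\in L_2(\mathbb R^3)$ such that

$$\operatorname{dist}(f,\mathcal S_j)=O(C^{-j}/w_{j+l})\qquad\text{for all }C>1,\ l\ge0 .$$

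By (5.2), it is enough for this distance to be negligible. The space $\mathcal K$ is invariant under $f\mapsto f(2^l(\cdot-x))$ for $l\ge0$ and points $x$ with dyadic rational coordinates. A function $f\in\mathcal K$ has $O(8^j)$ nonzero coefficients of level $j+1$, each bounded by $C\operatorname{dist}(f,\mathcal S_j)$. Its coefficients therefore belong to $\ell_{p,w}$ for every $p>0$.

The following construction is an infinite convolution, as in the non-quasi-analytic half of the Denjoy–Carleman theorem [12, Section 1.3].

**Proposition 5.2.** *There is a real, continuous, compactly supported function $\eta$ with $\int\eta\ne0$ and $\Delta\eta\in\mathcal K$. Moreover, for every real $u\in C_c^\infty(\mathbb R^3)$ there is $f\in\mathcal K$ with $f\simeq\eta*u$.*

*Proof. Step 1: truncation.* Suppose that $F_j$ is entire, $2\pi i2^j\mathbb Z^3$-periodic, and real on $\mathbb R^3$, and that

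$$|F_j(2^jz)|\le\exp\big(C(1+|a|^3)+2^j\rho|a|\big), \tag{5.3}$$

with $C$ and $\rho\ge0$ independent of $j$. Then $F_j(\zeta)=\sum_mf_{j,m}e^{2^{-j}m\cdot\zeta}$ with real coefficients. Cauchy's estimate, optimized over $a$ parallel to $m$, gives

$$|f_{j,m}|\le C\exp\big(-c(|m|-2^j\rho)_+^{3/2}\big).$$

We identify $F_j$ with the measure $\sum_mf_{j,m}\delta_{2^{-j}m}$, and denote the total variation by $\|F_j\|_1$. Products correspond to convolutions, so this norm is submultiplicative. We have $\|F_j\|_1\le C(1+2^j\rho)^3$.

Let $\tilde F_j$ be the part of the sum with $|m|\le2^j\rho+d_j$. It is supported in the ball of radius $\rho+2^{-j}d_j$. Both $\|F_j-\tilde F_j\|_1$ and the supremum of $|F_j-\tilde F_j|$ on any fixed compact set are negligible.

*Step 2: four sequences.* Let $u$ be supported in $|y|\le\rho$. Put $\Theta_j(\zeta)=\Theta(2^{-j}\zeta)$, $\Xi_j(\zeta)=\Xi(2^{-j}\zeta)$, and

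$$K_j(\zeta)=\Theta_j(\zeta)\sum_{k\in\mathbb Z^3}\frac{\hat u}Q(\zeta+2\pi i2^jk),\qquad L_j(\zeta)=\Xi_j(\zeta)\sum_{k\in\mathbb Z^3\setminus2\mathbb Z^3}\frac{\hat u}Q(\zeta+\pi i2^jk).$$

Every denominator divides the factor in front of its sum. Also $|\hat u(\zeta)|\le C(1+|\zeta|)^{-4}e^{\rho|\operatorname{Re}\zeta|}$. By Lemma 5.1 and (5.1), Step 1 applies to $K_j$ and $L_j$. It applies to $\Theta_j$ and $\Xi_j$ with $\rho=0$, so their norms are bounded. Using Lemma 5.1 (c) and separating the indices $k\in2\mathbb Z^3$, we obtain

$$\Theta_j=\Xi_{j+1}\Theta_{j+1},\qquad K_j=\Xi_{j+1}K_{j+1}+L_{j+1}\Theta_{j+1}. \tag{5.4}$$

By Lemma 5.1 (a), only the term $k=0$ of $K_j$ survives on the cone:

$$\Theta_j=0,\qquad K_j=\hat u\cdot(\Theta_j/Q)\qquad\text{on }\mathcal C. \tag{5.5}$$

*Step 3: passage to the limit.* We have $\Xi(0)=\lim_{z\to0}\Theta(2z)/\Theta(z)=4$, so $\tilde\Xi_j(0)-4$ is negligible. Fix $j_0$, independently of $u$, such that $\prod_{j>j_0}(\tilde\Xi_j(0)/4)$ converges to a nonzero number. Starting from $\Pi_{j_0}=1$ and $Y_{j_0}=0$, define

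$$\Pi_{j+1}=\Pi_j\tilde\Xi_{j+1},\qquad Y_{j+1}=Y_j\tilde\Xi_{j+1}+\Pi_j\tilde L_{j+1},$$

$$G_j=\Pi_j\tilde\Theta_j,\qquad Z_j=\Pi_j\tilde K_j+Y_j\tilde\Theta_j .$$

These are measures on $2^{-j}\mathbb Z^3$. By (5.2) they are all supported in the ball of radius $\rho+2D$. Moreover $\|\Pi_j\|_1+\|Y_j\|_1\le C^j$. Now

$$\begin{aligned}G_{j+1}-G_j&=\Pi_j(\tilde\Xi_{j+1}\tilde\Theta_{j+1}-\tilde\Theta_j),\\ Z_{j+1}-Z_j&=\Pi_j(\tilde\Xi_{j+1}\tilde K_{j+1}+\tilde L_{j+1}\tilde\Theta_{j+1}-\tilde K_j)+Y_j(\tilde\Xi_{j+1}\tilde\Theta_{j+1}-\tilde\Theta_j).\end{aligned}$$

Without the truncations the brackets would vanish, by (5.4). Both differences therefore have negligible norm. So $G_j$ and $Z_j$ converge to compactly supported measures $\nu$ and $\nu_u$, with negligible errors. The convolution of $\varphi_{0,0}$ with a finitely supported measure on $2^{-j}\mathbb Z^3$ belongs to $\mathcal S_j$. Hence

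$$f_0=\varphi_{0,0}*\nu\in\mathcal K,\qquad f=\varphi_{0,0}*\nu_u\in\mathcal K .$$

*Step 4: values on the cone.* On compact sets $|\Pi_j|+|Y_j|\le C^j$. By Step 1, we have locally uniformly

$$\hat\nu=\lim\Pi_j\Theta_j,\qquad\hat\nu_u=\lim(\Pi_jK_j+Y_j\Theta_j).$$

By (5.1), $\Pi_j\Theta_j/Q$ converges locally uniformly to an entire function $G$, and $\hat\nu=QG$. The choice of $j_0$ gives

$$G(0)=(\Theta/Q)(0)\,\lim4^{-j}\Pi_j(0)\ne0 .$$

By (5.5), $\hat\nu_u=\hat uG$ on $\mathcal C$.

Since $\hat f_0=\boldsymbol\Phi QG$, we have $f_0\simeq0$. The Newtonian potential $\eta$ of $f_0$, normalized by $\Delta\eta=f_0$, therefore vanishes outside a ball. It lies in $H^2(\mathbb R^3)$, so it is continuous, and it does not depend on $u$. We have $\hat\eta=\boldsymbol\Phi G$, whence $\int\eta=G(0)\neq0$. Finally $\hat f=\hat\eta\,\hat u$ on $\mathcal C$, which means $f\simeq\eta*u$. □

*Proof of Theorem 3.1 (ii).* Let $\mathcal N_w$ be the space of silent currents with compact support in $V_0$ and components in $\mathcal K$. Let $\mathbf X\in L_2(V_0;\mathbb R^3)$ be orthogonal to $\mathcal N_w$. We must show that $\mathbf X$ is orthogonal to every silent current. For a function $f$, write $f^{l,x}(y)=8^lf(2^l(y-x))$.

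Let $x\in V_0$ be dyadic with $\operatorname{dist}(x,\partial V_0)>C2^{-l}$, and let $\mathbf e\in\mathbb R^3$. Then $\Delta(\eta^{l,x})\,\mathbf e\in\mathcal N_w$. Thus $\int\mathbf X\,\Delta(\eta^{l,x})=0$ for these $x$, and by continuity the restriction to dyadic points can be dropped. Since $\eta^{l,0}$ tends to a nonzero multiple of the Dirac mass, $\Delta\mathbf X=0$ in $V_0$.

It follows that $\mathbf X=\sum_m\mathbf X_m$ in $L_2(V_0;\mathbb R^3)$, where the components of $\mathbf X_m$ are homogeneous harmonic polynomials of degree $m$. Consequently, $\mathbf X$ is also orthogonal to every current which is $\simeq$-equivalent to an element of $\mathcal N_w$.

Choose a real $u\in C_c^\infty$ with $\int u=1$, and put $v=\eta*\eta*u$. Then $\int v\ne0$. Each of the functions $v$, $\partial_\ell v$, and

$$y_\ell v=\eta*\big(2(y_\ell\eta)*u+\eta*(y_\ell u)\big)$$

is the convolution of $\eta$ with a test function. By Proposition 5.2, each is equivalent to an element of $\mathcal K$. Now fix a dyadic $x\in V_0$ and consider, for large $l$, the currents

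$$\nabla(v^{l,x})\qquad\text{and}\qquad y\,v^{l,x}=x\,v^{l,x}+2^{-l}(yv)^{l,x}.$$

They are silent, because the fields $y\times\nabla h$ are divergence free and orthogonal to $y$. Each is equivalent to a field with components in $\mathcal K$ and support within $C2^{-l}$ of $x$. By Lemma 2.1, that field belongs to $\mathcal N_w$. So both currents are orthogonal to $\mathbf X$. Letting $l\to\infty$ gives $\operatorname{div}\mathbf X(x)=0$ and $x\cdot\mathbf X(x)=0$.

These identities extend to all of $V_0$, and hence hold for each $\mathbf X_m$. In particular $\mathbf X_0=0$. For $m\ge1$, the field $\operatorname{curl}\mathbf X_m$ is curl free and divergence free. So $h=y\cdot\operatorname{curl}\mathbf X_m$ is harmonic, and $\nabla h=m\operatorname{curl}\mathbf X_m$. Furthermore,

$$0=\nabla(y\cdot\mathbf X_m)=(m+1)\mathbf X_m+y\times\operatorname{curl}\mathbf X_m .$$

Thus $\mathbf X_m$ is a multiple of $y\times\nabla h$. By Lemma 2.1, $\mathbf X$ is orthogonal to every silent current. □

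**Remark.** The failure of uniqueness does not depend on the spherical model. Put $\mathbf A=\eta^{l,x}\mathbf e$, and suppose the conductivity equals a constant $\sigma$ near the support of $\mathbf A$. The impressed current $\Delta\mathbf A$ generates the electric potential $\sigma^{-1}\operatorname{div}\mathbf A$ and the magnetic field $-\mu_0\operatorname{curl}\mathbf A$. Both vanish outside that support, so this current is invisible to MEG and EEG together.

## 6 Recovery With Joint Sparsity Constraints

We now consider the functional of [10, (4.11)] and [11], with parameters depending only on the level. Let $q\in\{2,\infty\}$, and assume

$$\rho_j>0,\qquad\omega_j\ge\gamma>0,\qquad\theta_j\omega_j\ge\sigma>1/4 .$$

The last inequality is a uniform version of the convexity condition of [11]. Assume also that $w_j=\max(1,\rho_j,\sqrt{\omega_j})$ is nondecreasing. Minimization over the sparsity indicators gives the penalty

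$$\mathcal P(\mathbf J)=\sum_{\lambda\in\Lambda}p_{|\lambda|}(\mathbf c_\lambda),\qquad p_j(\mathbf c)=\min_{v\ge0}\big(v\|\mathbf c\|_q+\theta_j(\rho_j-v)^2\big)+\omega_j|\mathbf c|^2 .$$

Taking $v=\rho_j$ gives an upper bound for $p_j$, and minimizing over all real $v$ gives a lower bound:

$$\frac{\rho_j}{\sqrt3}|\mathbf c|+\Big(1-\frac1{4\sigma}\Big)\omega_j|\mathbf c|^2\le p_j(\mathbf c)\le\rho_j|\mathbf c|+\omega_j|\mathbf c|^2. \tag{6.1}$$

Thus $\mathcal P$ is finite on $\ell_{1,w}$, and $\mathcal P(\mathbf J)<\infty$ implies $\mathbf c\in\ell_{2,w}$. Also $\|\mathbf J\|^2\le C\mathcal P(\mathbf J)$, and $\mathcal P$ is weakly lower semicontinuous by Fatou's lemma.

Let $x_1,x_2,\dots$ be dense in $\Gamma$, and put $A_N\mathbf J=(B_r(x_k,\mathbf J))_{k=1}^N$. Let $\alpha_N>0$ and $\delta_N\ge0$ satisfy $\alpha_N\to0$ and $\delta_N^2/\alpha_N\to0$. Given a current $\mathbf J^\dagger$ and data with $|g^N-A_N\mathbf J^\dagger|\le\delta_N$, let $\mathbf J_N$ minimize

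$$|A_N\mathbf J-g^N|^2+\alpha_N\mathcal P(\mathbf J)$$

over all currents. Minimizers exist by the direct method. The factor $\alpha_N$ amounts to replacing $(\rho,\omega,\theta)$ by $(\alpha_N\rho,\alpha_N\omega,\theta/\alpha_N)$ in the functional of [10].

**Theorem 6.1.** *Under the assumptions of this section, the following holds.*

*(i) If (1.1) holds, then $\mathbf J_N\to\mathbf J^\dagger$ in $L_2$ for every finite expansion $\mathbf J^\dagger$.*

*(ii) If (1.1) fails, then for every $\varepsilon>0$ there is a finite expansion $\mathbf J^\dagger\ne0$ such that $\limsup_N\|\mathbf J_N\|\le\varepsilon\|\mathbf J^\dagger\|$, even with exact data.*

*Proof.* Let $\mathbf J'$ be any current with the same data as $\mathbf J^\dagger$. By minimality,

$$|A_N\mathbf J_N-g^N|^2+\alpha_N\mathcal P(\mathbf J_N)\le\delta_N^2+\alpha_N\mathcal P(\mathbf J'). \tag{6.2}$$

For (i) we use the usual compactness argument of regularization theory [8]. Take $\mathbf J'=\mathbf J^\dagger$. Then the residual tends to zero, and $\limsup\mathcal P(\mathbf J_N)\le\mathcal P(\mathbf J^\dagger)$. The sequence $\mathbf J_N$ is bounded. Every weak limit point has finite penalty and has the same data as $\mathbf J^\dagger$ at all $x_k$, hence on $\Gamma$. By Theorem 3.1 (i), it equals $\mathbf J^\dagger$.

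Each coefficient of $\mathbf J_N$ therefore converges to the corresponding coefficient of $\mathbf J^\dagger$. The finitely many indices active in $\mathbf J^\dagger$ contribute $\mathcal P(\mathbf J^\dagger)$ to the penalty in the limit, so the contribution of all other indices tends to zero. By (6.1), the convergence is strong.

For (ii), Theorem 3.1 (ii) provides a silent current $\mathbf F\ne0$ with compact support in $V_0$ and $\mathcal P(\mathbf F)<\infty$. For large $j$, the field $\mathbf J^\dagger=P_j\mathbf F$ is supported in $V_0$ and is a finite expansion. Taking $\mathbf J'=P_j\mathbf F-\mathbf F$ in (6.2), we obtain

$$\limsup_N\|\mathbf J_N\|^2\le C\sum_{|\lambda|>j}p_{|\lambda|}\big(\langle\mathbf F,\tilde\psi_\lambda\rangle\big).$$

As $j\to\infty$ the right side tends to zero, while $\|P_j\mathbf F\|\to\|\mathbf F\|>0$. □

In particular, if $\rho_j$ and $\omega_j$ grow at most like a power of $2^j$, there are finite expansions which the minimizers miss almost entirely, although by Corollary 3.2 the data determine them among all finite expansions.
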